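\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Hh}{\widehat{H}_{N,k}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\light}{\mathbf{1}_{\{\mu\le 1/2\}}}

\title{Direct and inverse theorems for the nearest neighbour\\ estimator of Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the $k$th nearest neighbour estimator of Shannon entropy converges in $L^2$ for an individual density, with $k$ fixed and no smoothness assumed. Under two logarithmic moment conditions, the error is bounded in terms of an explicit modulus of the density, and conversely the modulus is bounded in terms of the errors. This identifies the densities that attain any sufficiently slow polynomial rate, and gives the exact asymptotic error when the rate is slowly varying. For bounded densities with a finite moment, the rate is polynomial if and only if the density has some fractional smoothness, and the convergence is uniform exactly on the relatively compact subsets of $L^1$.
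\end{abstract}

\section{Introduction}
We ask which property of a density $f$ on $\Re^m$ decides how fast the nearest neighbour estimator converges to the entropy
\[
H(f)=-\int_{\Re^m}f(x)\log f(x)\,dx .
\]

The estimator is due to Kozachenko and Leonenko \cite{KL}; for its $k$th neighbour version see \cite{Goria}. Cadirci, Evans, Leonenko and Makogin \cite{CELM}, building on Penrose and Yukich \cite{PY}, proved $L^2$ consistency for every fixed $k$ when $f$ is bounded and has a moment of positive order. Bulinski and Dimitrov \cite{BD1,BD2} proved it under integrability conditions on maximal functions. For $k=1$ and finite $H(f)$, Devroye and Gy\"orfi \cite{DG} showed that $L^1$ consistency is equivalent to $\expe\log^+\|X\|<\infty$. These results need no smoothness, and they give no rate.

Rates have been obtained under smoothness assumptions, see \cite{SP,DF,JGH,BSY,ZL}. For instance, Jiao, Gao and Han \cite{JGH} bound the root mean square error by $C(N^{-s/(s+m)}\log N+N^{-1/2})$ for $s$-H\"older densities on the torus, $s\le2$, and \cite{DF,BSY} expand the bias for smoother densities. The lower bounds of \cite{HJWW} concern the worst density in a class. We know of no earlier result that deduces regularity of a given density from the rate at which the estimator converges.

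In this paper we attach to $f$ a modulus $\omega_f(N)$, which measures how far $f$ is from being uniform on cubes of probability about $1/N$ or less. We prove a finite-sample bound on the error in terms of $\omega_f$, and a bound on $\omega_f$ in terms of the errors. The pair is modelled on the direct and inverse theorems of approximation theory \cite[Chapter~7]{DL}. For slow rates it determines the maxisets of the estimator, in the terminology of \cite{KP}. The inverse theorem covers rates slower than $N^{-\gamma}$, for a constant $\gamma=\gamma(m,k)>0$ whose best value we do not determine. We show that for $m\geq3$ a restriction of this kind is unavoidable.

Section~\ref{sec:est} contains the main theorem and reduces it to a single inequality. Section~\ref{sec:mod} collects preliminary bounds, and section~\ref{sec:bias} proves the inequality. In section~\ref{sec:bounded} we specialise to the densities of \cite{CELM}. Three examples are worked out in Appendix~\ref{appx}.

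\section{Entropy estimation}\label{sec:est}
Fix $k\ge1$. Let $X,X_1,X_2,\dots$ be independent random vectors in $\Re^m$ with law $\mu$ and density $f$, and let $N\ge k+3$. Write $\rho_{i,k}$ for the Euclidean distance from $X_i$ to its $k$th nearest neighbour among the other points of $\{X_1,\dots,X_N\}$. With $V_m$ the volume of the unit ball and $\psi$ the digamma function, the estimator and its error are
\[
\Hh=\frac1N\sum_{i=1}^N\log\big[(N-1)V_m\rho_{i,k}^m\big]-\psi(k),
\qquad
\risk_N=\risk_N(f)=\big\|\Hh-H(f)\big\|_{L^2}.
\]
Our starting point is the main theorem of \cite{CELM}.

\begin{theorem}[\cite{CELM}]\label{thm:old}
If $f$ is bounded and $\expe\|X\|^\alpha<\infty$ for some $\alpha>0$, then $\risk_N\to0$.
\end{theorem}

Throughout the paper we assume only the weaker condition
\[
\Lambda=\Lambda(f):=1+\big\|\log^+\|X\|\big\|_{L^2}+\big\|\log^+f(X)\big\|_{L^2}<\infty .
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$, $k$ and any parameter shown as a subscript.

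A \emph{cube of level} $j\in\mathbb Z$ is a set $Q=x+[0,2^j)^m$, with $x\in\Re^m$ arbitrary. It splits into $2^m$ cubes $Q_1,\dots,Q_{2^m}$ of level $j-1$, its children. Put
\[
\kappa(Q)=\sum_{i=1}^{2^m}\mu(Q_i)\log\frac{2^m\mu(Q_i)}{\mu(Q)},
\qquad\text{so that}\qquad 0\le\kappa(Q)\le (m\log2)\,\mu(Q).
\]
For a function $F$ of cubes, write
\[
\av{F}_j=2^{-jm}\int_{\Re^m}F\big(x+[0,2^j)^m\big)\,dx .
\]
For example, $\av{\mu}_j=1$. Cubes of mass zero always contribute zero. The \emph{entropy modulus} of $f$ is
\begin{equation}\label{eq:omega}
\omega(t)=\omega_f(t)=\sum_{j\in\mathbb Z}\av{\frac{\kappa\,\light}{1+t\mu}}_j,\qquad t\ge0 .
\end{equation}
Lemma~\ref{lem:scales} below shows that $\omega(0)\le C\Lambda$. Hence $\omega$ is convex, smooth on $(0,\infty)$ and decreasing to $0$, and $t|\omega'(t)|\le\omega(t)$.

The following inequality is proved in section~\ref{sec:bias}. It says that $\omega(N)$ is the leading term of the error whenever $\omega$ decreases slowly.

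\begin{theorem}\label{thm:key}
For every $\varepsilon>0$ and $N\ge k+3$,
\begin{equation}\label{eq:key}
\big\|\Hh-H(f)-\omega(N)\big\|_{L^2}\le\varepsilon\,\omega(N)+C_\varepsilon\big(N|\omega'(N)|+\Lambda N^{-1/2}\big).
\end{equation}
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $\gamma=\gamma(m,k)\in(0,\frac1{4m}]$ such that the following hold for every density with $\Lambda<\infty$.
\begin{enumerate}
\item[(i)] (Direct theorem.) For all $N\ge k+3$,
\[
\risk_N\le C\big(\omega(N)+\Lambda N^{-1/2}\big).
\]
\item[(ii)] (Inverse theorem.) For all $N\ge k+3$,
\[
\omega(N)\le N^{-\gamma}\Big(C\Lambda+\sum_{n=k+3}^Nn^{\gamma-1}\risk_n\Big).
\]
\item[(iii)] Let $0\le\beta<\gamma$. If $r_N>0$ and $N^\beta r_N$ is non-decreasing, then
\[
\risk_N=O(r_N)\quad\text{if and only if}\quad\omega(N)=O(r_N).
\]
If $\omega$ is regularly varying with index $-\beta$, then $\risk_N\asymp\omega(N)$.
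\item[(iv)] If either $\omega(N)$ or $\risk_N$ is slowly varying, then
\[
\frac{\Hh-H(f)}{\omega(N)}\to1\quad\text{in $L^2$ as $N\to\infty$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:key} and $N|\omega'(N)|\le\omega(N)$.

(ii) Take $\varepsilon=1/2$ in \eqref{eq:key}. We may assume that $C_{1/2}\ge2m$, and we put $\gamma=1/(2C_{1/2})$. The triangle inequality gives
\begin{equation}\label{eq:ode}
\gamma\,\omega(n)\le n|\omega'(n)|+\risk_n+\Lambda n^{-1/2},\qquad n\ge k+3.
\end{equation}
By convexity, $|\omega'(n)|\le\omega(n-1)-\omega(n)$. Since $(n+1)^\gamma\le n^\gamma(1+\gamma/n)$, it follows that
\[
(n+1)^\gamma\omega(n)-n^\gamma\omega(n-1)\le n^{\gamma-1}\big(\risk_n+\Lambda n^{-1/2}\big).
\]
Now sum over $k+3\le n\le N$, using $\omega(k+2)\le C\Lambda$ and $\gamma\le1/4$.

(iii) We have $N^{-\gamma}=O(r_N)$ and $\sum_{n\le N}n^{\gamma-1}r_n\le N^\beta r_N\sum_{n\le N}n^{\gamma-\beta-1}=O(N^\gamma r_N)$. So the equivalence follows from (i) and (ii). If $\omega$ is regularly varying with index $-\beta$, then $N|\omega'(N)|/\omega(N)\to\beta$ by convexity, and $N^{-1/2}=o(\omega(N))$. Thus $\risk_N\ge(\gamma-\beta-o(1))\,\omega(N)$ by \eqref{eq:ode}, and (i) gives the upper bound.

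(iv) If $\omega$ is slowly varying, then $N|\omega'(N)|+N^{-1/2}=o(\omega(N))$, and the claim follows from \eqref{eq:key}.

Suppose instead that $\risk_N$ is slowly varying. It suffices to show that $\omega(N)\sim\risk_N$. By (ii) and Karamata's theorem \cite[Section~1.5]{BGT}, $\omega(N)=O(\risk_N)$. For an integer $K\ge2$ we have $\sum_{N<n\le KN}|\omega'(n)|\le\omega(N)$, so some $n\in(N,KN]$ satisfies $n|\omega'(n)|\le2\omega(N)/\log K$. For this $n$ we have $\risk_n\sim\risk_N$, and \eqref{eq:key} gives
\[
|\omega(n)-\risk_N|\le(\varepsilon+2C_\varepsilon/\log K)\,\omega(N)+o(\risk_N).
\]
Given $\delta>0$, we can therefore choose $\varepsilon$ and then $K$ so that, for all large $N$, the interval $(N,KN]$ contains an $n$ with $|\omega(n)/\risk_N-1|\le\delta$. Apply this at $N$ and at $\lfloor N/K\rfloor$. As $\omega$ is monotone and $\delta$ is arbitrary, $\omega(N)\sim\risk_N$.
\end{proof}

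\begin{remark}
Part (i) contains Theorem~\ref{thm:old}. The leading term in (iv) does not depend on $k$, so in that regime the choice of a fixed $k$ has no first-order effect. Example~\ref{ex:cancel} shows that for $m\ge3$ part (ii) is false with any $\gamma\ge2/(m+1)$.
\end{remark}

\section{The entropy modulus}\label{sec:mod}
Writing entropy as a sum of contributions from dyadic cubes is familiar from fractal geometry, see Hochman and Shmerkin \cite{HS}. We combine it with the standard device of a random grid.

Let $W$ be uniform on $[0,1)^m$ and independent of everything else. Let $\mathcal G_j$ consist of the cubes $2^j(z-W+[0,1)^m)$, $z\in\mathbb Z^m$. Then $\av F_j=\expe\sum_{Q\in\mathcal G_j}F(Q)$. Let $\bar f_j$ be the histogram that equals $\mu(Q)/|Q|$ on each $Q\in\mathcal G_j$, where $|Q|$ is the volume. Write $Q'\preceq Q$ if $Q'$ is $Q$ or one of its descendants. The chain rule for relative entropy, and its convergence along refining partitions, give
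\begin{equation}\label{eq:chain}
\sum_{Q'\preceq Q}\kappa(Q')=\int_Qf\log\frac{f\,|Q|}{\mu(Q)}\,dx .
\end{equation}
Put
\[
H_j=\av{-\mu\log\mu}_j,\qquad D_j=\sum_{i\le j}\av\kappa_i,\qquad \pi_j=\expe\min(1,2^{-j}\|X\|).
\]

\begin{lemma}\label{lem:scales}
The entropy $H(f)$ is finite, and for every $j\in\mathbb Z$,
\begin{gather}
D_j=H_j+jm\log2-H(f)=\expe H(\bar f_j)-H(f)<\infty,\label{eq:Dj}\\
\av{\mu\light}_j\le4m\pi_j.\label{eq:light}
\end{gather}
For every integer $J\ge\Lambda$,
\begin{equation}\label{eq:J}
D_J\le CJ,\qquad H_J+\sum_{j>J}\av{\kappa\light}_j\le C\Lambda^2/J .
\end{equation}
In particular, $\omega(0)\le C\Lambda$.
\end{lemma}

\begin{proof}
The cube of $\mathcal G_j$ that contains $X$ has index $Z=\lfloor2^{-j}X+W\rfloor$. Each coordinate of $Z$ satisfies $\prob(Z_i\ne0)\le\pi_j$ and $\expe(|Z_i|\mid X)\le2^{-j}\|X\|$. Define $Z'$ from an independent copy of $X$ and the same $W$. Then $\av{\mu\light}_j\le2\av{\mu(1-\mu)}_j=2\prob(Z\ne Z')\le4m\pi_j$, which is \eqref{eq:light}.

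Let $j\ge1$. Splitting at $\|X\|=2^{j/2}$, and using Jensen's inequality given $X$, we get
\[
\pi_j\le C\Lambda^2/j^2,\qquad\expe\log(1+|Z_i|)\le\expe\log(1+2^{-j}\|X\|)\le C\Lambda^2/j .
\]
Now $H_j$ is the conditional entropy of $Z$ given $W$, so it is at most the sum of the entropies of the $Z_i$. The weights $q(0)=1-1/(2j)$ and $q(n)=1/(8jn^2)$, $n\ne0$, have sum at most one. By Gibbs' inequality,
\[
H_j\le\sum_{i=1}^m\big[1/j+\pi_j\log(8j)+2\,\expe\log(1+|Z_i|)\big]\le C\Lambda^2/j .
\]
Together with \eqref{eq:light}, this proves the second bound in \eqref{eq:J}.

Since $H_{j-1}\le H_j+m\log2$, all $H_j$ are finite, and so $\log\bar f_j(X)$ is integrable. Summing \eqref{eq:chain} over $\mathcal G_j$ gives $0\le D_j=\expe\log f(X)-\expe\log\bar f_j(X)$. As $\expe\log^+f(X)\le\Lambda$, we obtain the finiteness of $H(f)$, the identity \eqref{eq:Dj} and the first bound in \eqref{eq:J}. For the last claim take $J=\lceil\Lambda\rceil$.
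\end{proof}

\subsubsection*{Moments}
Let $B(x,r)$ be the closed ball of radius $r$ about $x$, and let $l\in\{k,k+1\}$. The variable $U_l=\mu(B(X_1,\rho_{1,l}))$ is independent of $X_1$ and has the $\mathrm{Beta}(l,N-l)$ law \cite[Section~1.2]{BiD}. With $G_l(u)=\prob(U_l>u)$,
\begin{equation}\label{eq:tail}
\prob(\rho_{1,l}>r)=\int f(x)\,G_l\big(\mu(B(x,r))\big)\,dx,\qquad uG_l(u)\le\expe U_l=l/N .
\end{equation}
If a set $S$ has diameter at most $r$, then $S\subset B(x,r)$ for all $x\in S$, and hence
\begin{equation}\label{eq:local}
\int_Sf(x)\,G_l\big(\mu(B(x,r))\big)\,dx\le\mu(S)\,G_l(\mu(S))\le l/N .
\end{equation}
The variance bound below follows the Efron--Stein argument of \cite[Section~7.2]{BiD} and \cite{JGH}.

\begin{lemma}\label{lem:var}
Let $\xi_{i,l}=\log(NV_m\rho_{i,l}^m)$. Then $\expe\xi_{1,l}^2\le C\Lambda^2$ for $l\in\{k,k+1\}$, and $\mathrm{Var}\,\Hh\le C\Lambda^2/N$.
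\end{lemma}

\begin{proof}
Let $s>0$ and define $r$ by $NV_mr^m=e^{2ms}$. If $r\ge2e^s$, then $\rho_{1,l}>r$ forces one of $X_1,\dots,X_{l+1}$ to lie outside $B(0,e^s)$. If $r<2e^s$, then $B(0,e^s)$ is a union of at most $CNe^{-ms}$ sets of diameter at most $r$, to which \eqref{eq:local} applies. In both cases
\[
\prob(\xi_{1,l}>2ms)\le(l+1)\,\prob(\|X\|>e^s)+Ce^{-ms}.
\]
Next define $r$ by $NV_mr^m=e^{-3s}$. The function $x\mapsto\mu(B(x,r))/(V_mr^m)$ is a density, so it exceeds $e^{2s}$ on a set of volume at most $e^{-2s}$. This set has mass at most $\prob(f(X)>e^s)+e^{-s}$, and outside it $N\mu(B(x,r))\le e^{-s}$. Hence
\[
\prob(\xi_{1,l}\le-3s)\le\prob(f(X)>e^s)+2e^{-s}.
\]
Integrating both bounds against $s\,ds$ proves the first claim.

Let $T=\sum_i\xi_{i,k}$, and let $T^{(n)}$ be the same sum for the sample without $X_n$, keeping the factor $N$. Deleting $X_n$ removes $\xi_{n,k}$, and it changes $\xi_{i,k}$ to $\xi_{i,k+1}$ whenever $X_n$ is among the $k$ nearest neighbours of $X_i$. For each $i$ this happens for $k$ values of $n$. For each $n$ it happens, almost surely, for at most $C$ values of $i$, by Stone's lemma \cite[Corollary~6.1]{GKKW}. The Efron--Stein inequality now gives
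\[
\mathrm{Var}\,T\le\sum_n\expe\big(T-T^{(n)}\big)^2\le C\sum_i\expe\big(\xi_{i,k}^2+\xi_{i,k+1}^2\big)\le CN\Lambda^2.\qedhere
\]
\end{proof}

\section{A bias expansion for $\Hh$}\label{sec:bias}
We split the bias into two terms at each level. The first reproduces \eqref{eq:omega}. The second compares balls with cubes, and translation invariance makes it quadratic in the local oscillation of $f$.

Write $U=U_k$ and $G=G_k$. Then $-G'(u)=k\binom{N-1}{k}u^{k-1}(1-u)_+^{N-k-1}$. Since $N\ge k+3$, we have $G\in C^2[0,\infty)$ and $(1-u)_+^{N-k-2}\le e^{-Nu/(k+3)}$. Therefore
\begin{equation}\label{eq:G}
|G^{(i)}(u)|\le CN^i(1+Nu)^{-3},\qquad i=0,1,2,\quad u\ge0 .
\end{equation}
For $2^{-m}\le t\le1$ define
\[
\Phi(u)=u\int_u^\infty G(s)\frac{ds}s=u\,\expe\log^+\frac Uu,\qquad\Psi_t(u)=uG(tu),\qquad w(u)=\frac{Nu}{(1+Nu)^2},
\]
with $\Phi(0)=0$. Both $\Phi$ and $\Psi_t$ take values in $[0,C/N]$. Let $Y=V_m\rho_{1,k}^m$, and put
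\[
I(Q)=2^m\Phi\big(2^{-m}\mu(Q)\big)-\sum_{i=1}^{2^m}\Phi(\mu(Q_i)),\qquad
\Delta_j(t)=\prob(Y>t2^{jm})-\av{\Psi_t(\mu)}_j .
\]

\begin{lemma}\label{lem:tele}
For every integer $J\ge\Lambda$,
\[
\bigg|\expe\Hh-H(f)-\sum_{j\le J}\Big(\av I_j+\int_{2^{-m}}^1\Delta_j(t)\frac{dt}t\Big)\bigg|\le C\Big(\frac{\Lambda^2}J+\frac1N\Big).
\]
\end{lemma}

\begin{proof}
Let $T_j=\expe\log^+(2^{-jm}Y)-\av{\Phi(\mu)}_j$. We have
\[
\expe\log^+(2^{-jm}Y)=\int_{2^{jm}}^\infty\prob(Y>v)\frac{dv}v,\qquad
2^m\Phi(2^{-m}u)-\Phi(u)=\int_{2^{-m}}^1\Psi_t(u)\frac{dt}t .
\]
Also, the average at level $j$ of $\sum_i\Phi(\mu(Q_i))$ is $\av{\Phi(\mu)}_{j-1}$. So the $j$th term of the series equals $T_{j-1}-T_j$.

By Lemma~\ref{lem:var}, $\expe\log^+(2^{-Jm}Y)\le\expe\xi_{1,k}^2/(Jm\log2)\le C\Lambda^2/J$. Since $U\le1$, we have $0\le\av{\Phi(\mu)}_J\le H_J$. Thus $|T_J|\le C\Lambda^2/J$.

Now let $j\to-\infty$. The masses of the cubes of level $j$ tend to zero uniformly, and
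\[
\Phi(u)=u\,\expe\log U-u\log u+u\,\expe\log^+(u/U).
\]
Hence $\av{\Phi(\mu)}_j=\expe\log U+H_j+o(1)$. By \eqref{eq:Dj} and $D_j\to0$, it follows that $T_j\to\expe\log Y-\expe\log U-H(f)$. Finally, $\expe\log U=\psi(k)-\psi(N)$, so
\begin{equation}\label{eq:mean}
\expe\Hh-(\expe\log Y-\expe\log U)=\log(N-1)-\psi(N)=O(1/N).
\end{equation}
This proves the lemma.
\end{proof}

Call $Q$ \emph{balanced} if each child has mass at least $2^{-m-1}\mu(Q)$. Each child of a balanced cube has mass at most $\frac34\mu(Q)$. By Pinsker's inequality,
\begin{equation}\label{eq:unbal}
\kappa(Q)\ge c\mu(Q)\quad\text{if $Q$ is not balanced.}
\end{equation}

\begin{lemma}\label{lem:I}
For every cube $Q$, with $p=\mu(Q)$,
\[
\Big|I(Q)-\frac{\kappa(Q)}{1+Np}\Big|\le C\kappa(Q)\,w(p).
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\phi)=\sum_i\phi(\mu(Q_i))-2^m\phi(2^{-m}p)$, so that $\kappa(Q)=\Gamma(u\log u)$ and $I(Q)=\Gamma(-\Phi)$. Suppose that $\phi$ is continuous on an interval containing all the $\mu(Q_i)$, and that $|u\phi''(u)|\le A$ in its interior. Then $Au\log u\pm\phi$ are convex there, so $|\Gamma(\phi)|\le A\kappa(Q)$. We use this together with \eqref{eq:G} and the identity $-u\Phi''=G+uG'$.

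If $Np\le1$, then $|G+uG'-1|\le CNp$ on $[0,p]$. Hence $|I(Q)-\kappa(Q)|\le CNp\,\kappa(Q)$, which is enough.

If $Np>1$, it suffices to show that $|I(Q)|\le C\kappa(Q)/(Np)$. For balanced $Q$ this holds because $|G+uG'|\le C/(Np)$ on $[2^{-m-1}p,p]$. Otherwise it follows from $|I(Q)|\le C/N$ and \eqref{eq:unbal}.
\end{proof}

To bound $\Delta_j$ we need three measures of oscillation. Given $Q$, let $\nu=\mu(\,\cdot\mid Q)$ and let $\lambda$ be the uniform law on $Q$. Let
\[
h(Q)=\Big(\int\big(\sqrt{d\nu}-\sqrt{d\lambda}\big)^2\Big)^{1/2}\le\sqrt2
\]
be their Hellinger distance. Let $h_n(Q)$ be the Hellinger distance between their restrictions to the partition of $Q$ into its $2^{mn}$ descendants of depth $n$. Let $\eta(Q)$ be the supremum of $|\nu(A)-\lambda(A)|$ over all balls and cubes $A\subset Q$. By the Cauchy--Schwarz inequality $|\nu-\lambda|(Q)\le2h$, and so $\eta\le h$.

The descendants of depth $n$ that meet both $A$ and its complement form a set $S$ with $\lambda(S)\le C2^{-n}$. Moreover,
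\[
|\nu(A)-\lambda(A)|\le h_n+|\nu-\lambda|(S)\le h_n+h\big(\sqrt{\nu(S)}+\sqrt{\lambda(S)}\big)\le h_n+h\big(h_n+2\sqrt{\lambda(S)}\big).
\]
Thus $\eta\le3h_n+C2^{-n/2}h$, and consequently
\begin{equation}\label{eq:heta}
h\eta\le C2^{-n/2}h^2+C_nh_n^2,\qquad n\ge1 .
\end{equation}

\begin{lemma}\label{lem:Delta}
There is an integer $a=a(m)\ge1$ such that, for all $j\in\mathbb Z$ and $2^{-m}\le t\le1$,
\[
|\Delta_j(t)|\le C\av{\mu\,w(\mu)\,h\,\eta}_{j+a}.
\]
\end{lemma}

\begin{proof}
Replacing $X$ by $2^{-j}X$, we may assume that $j=0$. Let $K=[0,1)^m$ and let $B$ be the ball of volume $t$ centred at $0$. Choose $a$ so that $K+B+B\subset[-2^{a-1},2^{a-1})^m$ for all $t\le1$. Put
\[
f_B(y)=\mu(y+B)/t,\qquad f_K(y)=\mu(y+K),\qquad g(y)=G(tf_B(y)).
\]
By \eqref{eq:tail},
\[
\Delta_0(t)=\int(f-f_B)g+\int\Psi_t(f_B)-\int\Psi_t(f_K).
\]
Let $Z$ and $W$ be independent and uniform on $B$ and $K$ respectively. Since $B$ is symmetric, the first integral equals $\frac12\expe\int(f(y)-f(y+Z))(g(y)-g(y+Z))\,dy$. Translating the variables of integration, we obtain $\Delta_0(t)=\int\big(\frac12A_1(x)+A_2(x)\big)dx$, where
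\begin{align*}
A_1(x)&=\expe\big[\big(f(x+W)-f(x+W+Z)\big)\big(g(x+W)-g(x+W+Z)\big)\big],\\
A_2(x)&=\expe\,\Psi_t\big(f_B(x+W)\big)-\expe\,\Psi_t\big(f_K(x+Z)\big).
\end{align*}
Fix $x$, and let $Q=x+[-2^{a-1},2^{a-1})^m$, $p=\mu(Q)$ and $f_Q=p/|Q|$. If $p=0$, then $A_1(x)=A_2(x)=0$. For $p>0$ it suffices to prove that
\begin{equation}\label{eq:A}
|A_1(x)|+|A_2(x)|\le Cp\,w(p)\,h\,\eta,\qquad h=h(Q),\quad\eta=\eta(Q).
\end{equation}
The three variables $f_B(x+W)$, $f_B(x+W+Z)$ and $f_K(x+Z)$ are averages of $f$ over balls or cubes in $Q$ of volume at least $2^{-m}$. So they lie in the interval $L=\{u\ge0:|u-f_Q|\le2^mp\eta\}$.

First, suppose that $Np\le1$ or $2^mp\eta\le f_Q/2$. Then \eqref{eq:G} gives
\[
|G'(tu)|+|\Psi_t''(u)|\le CN(1+Np)^{-2}=Cw(p)/p,\qquad u\in L .
\]
Hence the second factor in $A_1$ is at most $Cw(p)\eta$ in absolute value. The points $x+W$ and $x+W+Z$ lie in $Q$ and have densities at most one. So the mean absolute value of the first factor is at most $2\int_Q|f-f_Q|\le4ph$. This bounds $A_1$. In $A_2$, expand $\Psi_t$ about $f_Q$. The constant and linear terms cancel, because
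\[
\expe f_B(x+W)=\expe f(x+W+Z)=\expe f_K(x+Z).
\]
Thus $|A_2(x)|\le C(p\eta)^2w(p)/p$, and \eqref{eq:A} follows from $\eta\le h$.

Second, suppose that $Np>1$ and $2^mp\eta>f_Q/2$. Then $h\ge\eta\ge c$ and $pw(p)\ge1/(4N)$, so we need only a bound of order $1/N$. For $A_2$ this follows from $0\le\Psi_t\le C/N$. The joint density of $(x+W,x+W+Z)$ at $(y,y')\in Q^2$ is at most $t^{-1}\mathbf 1_B(y-y')$. Therefore
\[
|A_1(x)|\le2\int_Qfg+2\int_Qf_Bg .
\]
The first integral is at most $C/N$ by \eqref{eq:local}, since $Q$ is a union of at most $C$ sets whose diameter does not exceed the radius of $B$. So is the second, since $f_Bg=\Psi_t(f_B)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For all integers $J$ and $n\ge1$,
\[
\sum_{j\le J}\av{\mu\,w(\mu)\,h^2}_j\le C\sum_{j\le J}\av{\frac\kappa{1+N\mu}}_j,\qquad
\sum_{j\le J}\av{\mu\,w(\mu)\,h_n^2}_j\le C_n\sum_{j\le J}\av{\kappa\,w(\mu)}_j .
\]
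\end{lemma}

\begin{proof}
It suffices to prove both inequalities for sums over all $Q\preceq Q_0$, where $Q_0$ is a fixed cube of level $J$, and then to average over $Q_0$. We use the fact that squared Hellinger distance is at most relative entropy.

In the first inequality, the cubes that are not balanced are covered by \eqref{eq:unbal}, because $h^2\le2$ and $w(u)\le1/(1+Nu)$. For balanced $Q$ we use $\mu(Q)h^2(Q)\le\sum_{Q'\preceq Q}\kappa(Q')$, which follows from \eqref{eq:chain}. For fixed $Q'$, the balanced cubes $Q\succeq Q'$ have masses at least $\mu(Q')$, and these masses grow by a factor of at least $4/3$ from one such cube to the next. Since $w(u)\le\min(Nu,1/(Nu))$, the sum of $w(\mu(Q))$ over them is at most $C/(1+N\mu(Q'))$. Exchanging the order of summation proves the first inequality.

For the second, let $\mathcal D(Q)$ consist of $Q$ and its descendants of depth less than $n$. We claim that
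\[
\mu(Q)\,w(\mu(Q))\,h_n^2(Q)\le C_n\sum_{Q'\in\mathcal D(Q)}\kappa(Q')\,w(\mu(Q')).
\]
Note that $w(\mu(Q))\le C_nw(\mu(Q'))$ whenever $2^{-(m+1)n}\mu(Q)\le\mu(Q')\le\mu(Q)$. If all cubes of $\mathcal D(Q)$ are balanced, their masses lie in this range, and the chain rule gives $\mu(Q)h_n^2(Q)\le\sum_{\mathcal D(Q)}\kappa(Q')$. Otherwise take $Q'\in\mathcal D(Q)$ of least depth that is not balanced. Its mass lies in the same range, so $\mu(Q)h_n^2(Q)\le2\mu(Q)\le C_n\kappa(Q')$ by \eqref{eq:unbal}. This proves the claim. It remains to note that each $Q'$ belongs to $\mathcal D(Q)$ for at most $n$ cubes $Q\preceq Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Take $J=\lceil\Lambda\sqrt N\rceil$, so that $J/N+\Lambda^2/J\le C\Lambda N^{-1/2}$. By \eqref{eq:J}, the cubes of mass greater than $1/2$ contribute at most $CJ/N$ to each of the next three sums, and the levels above $J$ contribute at most $C\Lambda^2/J$ to $\omega(N)$. Also, $N|\omega'(N)|=\sum_j\av{\kappa\,w(\mu)\light}_j$. Hence
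\begin{gather*}
\bigg|\sum_{j\le J}\av{\frac\kappa{1+N\mu}}_j-\omega(N)\bigg|\le\frac{C\Lambda}{\sqrt N},\qquad
\sum_{j\le J+a}\av{\frac\kappa{1+N\mu}}_j\le\omega(N)+\frac{C\Lambda}{\sqrt N},\\
\sum_{j\le J+a}\av{\kappa\,w(\mu)}_j\le N|\omega'(N)|+\frac{C\Lambda}{\sqrt N}.
\end{gather*}
In Lemma~\ref{lem:tele}, estimate the terms $\av I_j$ by Lemma~\ref{lem:I}. Estimate the terms $\Delta_j$ by Lemma~\ref{lem:Delta}, then \eqref{eq:heta}, then Lemma~\ref{lem:sum}. This gives, for every $n\ge1$,
\[
\big|\expe\Hh-H(f)-\omega(N)\big|\le C2^{-n/2}\omega(N)+C_n\big(N|\omega'(N)|+\Lambda N^{-1/2}\big).
\]
Choose $n$ with $C2^{-n/2}\le\varepsilon$, and add the standard deviation, which is bounded in Lemma~\ref{lem:var}.
\end{proof}

\section{Bounded densities with a finite moment}\label{sec:bounded}
Fix $\alpha>0$ and $M\ge1$, and let $\mathcal K$ be the class of densities with $f\le M$ and $\expe\|X\|^\alpha\le M$. Every density in Theorem~\ref{thm:old} belongs to such a class. In this section constants may also depend on $\alpha$ and $M$, so that $\Lambda\le C$ on $\mathcal K$. We compare $\omega$ with the classical modulus
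\[
\tau(r)=\tau_f(r)=\sup_{\|z\|\le r}\delta(z)^2,\qquad\delta(z)^2=\int\big(\sqrt{f(x+z)}-\sqrt{f(x)}\big)^2dx .
\]
Since $\delta$ is subadditive, $\tau(2r)\le4\tau(r)$. Also,
\begin{equation}\label{eq:L1}
\delta(z)^2\le\|f(\cdot+z)-f\|_1\le2\delta(z).
\end{equation}

\begin{lemma}\label{lem:tau}
Let $f\in\mathcal K$ and $\theta=\alpha/(3\alpha+3m)$. For $j\le0$,
\begin{equation}\label{eq:tau}
\av\kappa_j\le C\tau(2^j),\qquad c\,\tau(2^j)\le D_j\le C\tau(2^j)^{1/4}.
\end{equation}
If $M2^{jm}\le1/2$, then
\begin{equation}\label{eq:sandwich}
\frac{D_j}{1+MN2^{jm}}\le\omega(N)\le D_j+C(N2^{jm})^{-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Bounding relative entropy by the $\chi^2$ divergence gives $\kappa(Q)\le C\sum_{i,i'}\big(\sqrt{\mu(Q_i)}-\sqrt{\mu(Q_{i'})}\big)^2$. If $Q_{i'}=Q_i+z$, the summand is at most $\int_{Q_i}(\sqrt{f(x+z)}-\sqrt{f(x)})^2dx$. This proves the first bound.

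The mean of $\sqrt f$ over $Q$ is its best constant approximation in $L^2(Q)$, so
\[
\mu(Q)h^2(Q)\ge\frac1{2|Q|}\int_Q\int_Q\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2dx\,dy .
\]
By \eqref{eq:chain}, it follows that $D_j\ge\av{\mu h^2}_j\ge c2^{-jm}\int_{\|z\|\le2^{j-1}}\delta(z)^2dz$. For $\|z_0\|\le2^{j-2}$, average the inequality $\delta(z_0)^2\le2\delta(z)^2+2\delta(z_0-z)^2$ over $\|z\|\le2^{j-2}$. This gives $\tau(2^{j-2})\le CD_j$, and hence the lower bound on $D_j$.

For $j\le0$, both $f$ and $\bar f_j$ are at most $M$ and have $\alpha$th moment at most $C$. Since $2\theta<\alpha/(\alpha+m)$, H\"older's inequality gives $\int f^{1-2\theta}+\int\bar f_j^{\,1-2\theta}\le C$. The function $u\log u$ is H\"older continuous of order $1-\theta$ on $[0,M]$. So, by the Cauchy--Schwarz inequality and \eqref{eq:L1},
\[
H(\bar f_j)-H(f)\le C\int|f-\bar f_j|^{1-\theta}\le C\|f-\bar f_j\|_1^{1/2}\le C\tau(2^j)^{1/4}.
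\]
In view of \eqref{eq:Dj}, this completes the proof of \eqref{eq:tau}.

Cubes of level at most $j$ have mass at most $M2^{jm}$, which gives the lower bound in \eqref{eq:sandwich}. These cubes contribute at most $D_j$ to $\omega(N)$. A level $i>j$ contributes at most
\[
CN^{-\theta}\av{\mu^{1-\theta}\light}_i\le CN^{-\theta}\av{\mu^{1-2\theta}}_i^{1/2}\av{\mu\light}_i^{1/2}.
\]
For $i\le0$ we have $\av{\mu^{1-2\theta}}_i=2^{-2im\theta}\,\expe\int\bar f_i^{\,1-2\theta}\le C2^{-2im\theta}$, and the last factor is at most one. For $i>0$, subadditivity gives $\av{\mu^{1-2\theta}}_i\le\av{\mu^{1-2\theta}}_0\le C$, and we use \eqref{eq:light} with $\pi_i\le C2^{-i\min(\alpha,1)}$. Summing over $i>j$ proves the upper bound.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $f\in\mathcal K$ and $\mathcal F\subset\mathcal K$, and let $\gamma$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
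\item[(i)] $\risk_N(f)=O(N^{-\beta})$ for some $\beta>0$ if and only if $\|f(\cdot+z)-f\|_1=O(\|z\|^s)$ for some $s>0$.
\item[(ii)] $\sup_{g\in\mathcal F}\risk_N(g)\to0$ if and only if $\mathcal F$ is relatively compact in $L^1(\Re^m)$.
\item[(iii)] Let $0<\beta<\gamma$. If $\risk_N(f)=O(N^{-\beta})$, then $\tau(r)=O(r^{m\beta})$, that is, $\sqrt f$ lies in the Besov space $B^{m\beta/2}_{2,\infty}(\Re^m)$. The converse holds if $f$ is bounded away from zero on $[0,1]^m$ and vanishes elsewhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tau} with $2^{jm}\asymp N^{-1}$ and with $2^{jm}\asymp N^{-1/2}$. Uniformly on $\mathcal K$,
\begin{equation}\label{eq:two}
c\,\tau(N^{-1/m})\le\omega(N)\le C\tau\big(N^{-1/(2m)}\big)^{1/4}+CN^{-\theta/2}.
\end{equation}
Together with Theorem~\ref{thm:main}(iii) and \eqref{eq:L1}, this proves (i) and the first half of (iii).

The constants in Theorem~\ref{thm:main}(i) and (ii) are uniform on $\mathcal K$. So $\sup_{\mathcal F}\risk_N\to0$ if and only if $\sup_{\mathcal F}\omega(N)\to0$. By \eqref{eq:two} and \eqref{eq:L1}, this holds if and only if $\sup_{g\in\mathcal F}\|g(\cdot+z)-g\|_1\to0$ as $z\to0$. As $\mathcal K$ is tight, the Kolmogorov--Riesz compactness criterion gives (ii).

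For the converse in (iii), consider first a level $j\le0$. Cubes inside $[0,1]^m$ have mass of order $2^{jm}$, so by \eqref{eq:tau} they contribute $O(2^{jm\beta}/(1+N2^{jm}))$ to $\omega(N)$. The corners of the other cubes of positive mass fill a set of volume $O(2^j)$. These cubes contribute $O(2^j/(1+N2^{jm}))$, which is no larger because $m\beta<1$. At a level $j>0$, a cube with mass in $(0,1/2]$ meets $[0,1]^m$ without containing it. The corners of such cubes fill a set of volume $O(2^{j(m-1)})$, so they contribute $O(2^{-j}/N)$. Summing over $j$ gives $\omega(N)=O(N^{-\beta})$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\appendix
\section{Examples of rates}\label{appx}
The first example shows that the direct theorem reaches the rate familiar for smooth densities \cite{DF,BSY}. The second has a logarithmic rate with an explicit constant. The third shows that the inverse theorem cannot cover all rates. Constants may now depend on the density.

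\begin{example}
Let $f(x)=c_1\exp(-c_2\|x\|^s)$, $s>0$, be a generalized Gaussian density as in \cite{CELM}, and let $\beta=\min(1/2,2/m)$. We show that $\risk_N=O(N^{-\beta})$.

Put $b=b(x)=1+\|x\|^{s-1}$. For $\|y-x\|\le\sqrt m$ we have $|\log f(y)-\log f(x)|\le Cb\|y-x\|$. So a cube $Q\ni x$ of level $j\le0$ satisfies
\[
\kappa(Q)\le C\mu(Q)\,u_j^2,\qquad\mu(Q)\ge cf(x)\,b^{-m}u_j^m,\qquad\text{where }u_j=\min(1,2^jb).
\]
As $m\beta\le2$, the levels $j\le0$ contribute to $\omega(N)$ at most
\[
C\int f\sum_{j\le0}\frac{u_j^{m\beta}}{1+Nfb^{-m}u_j^m}\,dx\le CN^{-\beta}\int f^{1-\beta}b^{m\beta}\log(2b)\,dx=O(N^{-\beta}).
\]
By H\"older's inequality and \eqref{eq:light}, a level $j>0$ contributes at most
\[
CN^{-1/2}\av{\mu^{1/2}\light}_j\le CN^{-1/2}\av{\mu^{1/4}}_0^{2/3}\pi_j^{1/3}\le CN^{-1/2}2^{-j/3}.
\]
The claim follows from Theorem~\ref{thm:main}(i).
\end{example}

\begin{example}
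Let $f$ vanish outside $[0,1]^m$, and on $[0,1]^m$ let
\[
f(x)=1+\sum_{i\ge1}\frac{\cos(2^{i+1}\pi x_1)}{2i^2}.
\]
There $f$ is continuous and $1/6\le f\le2$. Let $g_n$ be the part of the series with $i>n$. It has period $2^{-n}$ and tends to zero uniformly, and $\int_{[0,1]^m}g_n^2\sim1/(24n^3)$. On the cubes of $\mathcal G_{-n}$ inside $[0,1]^m$ we have $f-\bar f_{-n}=g_n+O(n^{-2})$ uniformly. By \eqref{eq:chain}, the other cubes contribute $O(2^{-n})$ to $D_{-n}$. A second-order expansion in \eqref{eq:chain} therefore gives
\[
D_{-n}\sim\frac12\int_{[0,1]^m}\frac{g_n^2}f\sim\frac1{48n^3}\int_{[0,1]^m}\frac1f .
\]
Use \eqref{eq:sandwich} with $-j\sim(1\pm\varepsilon)m^{-1}\log_2N$, and let $\varepsilon\to0$. This shows that $\omega(N)\sim D_{-n}$ for $n=\lfloor m^{-1}\log_2N\rfloor$. By Theorem~\ref{thm:main}(iv), for every $k$,
\[
(\log_2N)^3\big(\Hh-H(f)\big)\to\frac{m^3}{48}\int_{[0,1]^m}\frac{dx}{f(x)}\quad\text{in }L^2 .
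\]
\end{example}

\begin{example}\label{ex:cancel}
Let $m\ge3$. For $0\le\sigma\le1$ consider the bounded density
\[
f(x)=c_\sigma\Big(\frac{1-\|x\|^2}2\Big)^\sigma\mathbf 1_{\{\|x\|<1\}},\qquad\text{and put}\quad\beta=\frac{1+\sigma}{m+\sigma}.
\]
We show that for some $\sigma\in(0,1)$,
\[
\omega(N)\ge cN^{-\beta}\qquad\text{but}\qquad\risk_N=o(N^{-\beta}).
\]
Since $\beta<2/(m+1)$, Theorem~\ref{thm:main}(ii) then fails for every $\gamma\ge2/(m+1)$.

First, choose $j$ with $2^{j(m+\sigma)}\asymp1/N$. Take a cube of level $j$ whose centre $x$ satisfies $2^j/8\le\|x\|-1\le2^j/4$. It has mass of order $1/N$, and its outermost child has mass zero. Such centres fill a set of volume of order $2^j$. By \eqref{eq:unbal}, $\omega(N)\ge c2^{j(1-m)}/N\ge cN^{-\beta}$ for large $N$.

Second, for $0<p<1$ let $r_p(x)$ be the radius of the ball about $x$ with mass $p$. By \eqref{eq:mean},
\[
\expe\Hh-H(f)=\expe\,b(U)+O(1/N),\qquad b(p)=\int f(x)L_p(x)\,dx,\quad L_p=\log\frac{fV_mr_p^m}p .
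\]
Write $p=c_\sigma\ell^{m+\sigma}$ and $1-\|x\|=\ell y$. The following estimates are uniform in $p$ and $\sigma$. For $r\le2$ we have $\mu(B(x,r))\asymp r^m(\ell y+r)^\sigma$. Hence $r_p(x)\asymp\ell(1+y)^{-\sigma/m}$ and $|L_p(x)|\le C(1+\log^+(1/y))$. For large $y$ we have $r_p(x)\le\ell y/2$, and the second derivatives of $f$ on $B(x,r_p(x))$ are $O((\ell y)^{\sigma-2})$. Taylor's formula then gives $|L_p(x)|\le C(r_p(x)/(\ell y))^2\le Cy^{-2-2\sigma/m}$. Altogether,
\[
\ell^{-\sigma}f(x)|L_p(x)|\le C\big(1+\log^+(1/y)\big)(1+y)^{-1-2/m}.
\]
The right-hand side is integrable in $y$. Passing to polar coordinates, we see that $\ell^{-1-\sigma}b(p)$ is bounded. By dominated convergence it tends to $c_\sigma mV_m\chi(\sigma)$ as $p\to0$, where
\[
\chi(\sigma)=\int_0^\infty y^\sigma\log\big(y^\sigma V_m\varrho_\sigma(y)^m\big)\,dy .
\]
Here $\varrho_\sigma(y)$ is the radius of the ball about $(y,0,\dots,0)$ over which $z_1^\sigma\mathbf 1_{\{z_1>0\}}$ integrates to one. The same domination shows that $\chi$ is continuous on $[0,1]$.

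For $\sigma=0$ we have $V_m\varrho_0(y)^m\ge1$. For $\sigma=1$ we have $yV_m\varrho_1(y)^m\le1$, because $z_1\mathbf 1_{\{z_1>0\}}\ge z_1$. Both inequalities are strict for small $y$. So $\chi(0)>0>\chi(1)$, and $\chi(\sigma)=0$ for some $\sigma\in(0,1)$. For this $\sigma$, the function $p^{-\beta}b(p)$ is bounded and tends to zero with $p$. As $\expe U=k/N$, the bias is $o(N^{-\beta})$. Finally $\beta<1/2$, so Lemma~\ref{lem:var} gives $\risk_N=o(N^{-\beta})$.
\end{example}

\end{document}
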